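# Convergence of the rescaling algorithm for semi-infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the rescaling (affine scaling) algorithm of Ferris and Philpott, applied without discretization to a semi-infinite linear program in $n$ variables. The data are $C^2$ on finitely many compact intervals, a strictly feasible point exists, and the optimal set is nonempty and bounded. Let $\alpha_k$ be the step fractions and $L_k=\alpha_0+\dots+\alpha_k$. If $L_k\to\infty$ and $\limsup\alpha_kL_k<1/(8n)$, then all limit points of the iterates and of suitably averaged dual estimates are optimal. No nondegeneracy is assumed. Examples with $C^\infty$ data show that the order $1/n$ is best possible. In particular, when $\sqrt k\,\alpha_k$ has a limit, the algorithm solves all such problems if and only if this limit is zero and $\sum\alpha_k=\infty$.

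*Key words:* Semi-infinite linear programming, affine scaling, degeneracy, step length.

## 1. Introduction

The rescaling algorithm of Dikin [3] was extended to semi-infinite linear programs by Ferris and Philpott [4]. Their convergence result [4, Theorem 1] concerns a finite discretization. It states that if the discretized problem is solvable and the asymptotically active constraints satisfy a rank condition, then every limit point of the iterates is optimal and the dual estimates converge to a dual solution. The relation between semi-infinite algorithms and their discretizations is studied further in [5] and by Todd [10].

For ordinary affine scaling with finitely many constraints, nondegeneracy has since been removed. Tseng and Luo [11] did this for very short steps, and Tsuchiya and Muramatsu [12] for steps of up to two-thirds of the way to the boundary. Longer steps can destroy dual convergence (Hall and Vanderbei [6]) and primal optimality (Mascarenhas [7]). The positive results do not carry over to a continuum of constraints. In the work closest to ours, Vanderbei [13] showed on one semi-infinite problem that the continuous trajectories reach the optimum, whereas every fixed step leads from some starting points to a non-optimal limit. We know of no earlier general convergence theorem for the undiscretized algorithm.

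In this paper we prove such a theorem, with no rank condition, and determine up to an absolute constant how fast the step fractions must decrease.

Let $S$ be a disjoint union of finitely many compact intervals, some of which may be single points. Let $\mu$ be a finite measure on $S$ which gives positive mass to each one-point interval and has, on the other intervals, a density bounded above and away from zero. Unmarked integrals are over $S$ with respect to $\mu$. Given $a:S\to\mathbb R^n$ and $b:S\to\mathbb R$, we consider

$$\text{SILP}\qquad\text{minimize } c^Tx\quad\text{subject to } z_x(s):=a(s)^Tx-b(s)\ge0,\quad s\in S,$$

and its dual, posed over finite Borel measures,

$$\text{SILP}^*\qquad\text{maximize }\int b\,d\nu\quad\text{subject to }\int a\,d\nu=c,\quad\nu\ge0 .$$

**Assumption 1.** The functions $a$ and $b$ are $C^2$ on each interval.

**Assumption 2.** There is a point $x_0$ with $z_{x_0}>0$ on $S$.

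**Assumption 3.** We have $c\neq0$, and the optimal set of SILP is nonempty and bounded.

**The algorithm**

*Step 0.* Choose $x_0$ as in Assumption 2 and fractions $\alpha_0,\alpha_1,\ldots\in(0,1)$. Set $k=0$.

*Step 1.* With $z_k=z_{x_k}$, compute
$$H_k=I+\int\frac{aa^T}{z_k^2},\qquad d_k=H_k^{-1}c,\qquad v_k=\frac{a^Td_k}{z_k},\qquad y_k=\frac{v_k}{z_k}.$$

*Step 2.* Set $1/\gamma_k=\max_S v_k$.

*Step 3.* Set $x_{k+1}=x_k-\alpha_k\gamma_kd_k$, increase $k$ by one and return to Step 1.

The maximum in Step 2 is positive, since otherwise $-d_k$ would be a feasible ray of descent. Thus the iterates are well defined and strictly feasible. We write $L_k=\alpha_0+\dots+\alpha_k$.

When $\mu$ is Lebesgue measure this is the method of [4, Section 2], with a step fraction that may vary. When $S$ is finite it is the method of [4, Section 3]: the masses are the diagonal entries of the matrix $G$ there, and $y_k\,d\mu$ is the dual estimate. Conditions (i) and (ii) of that section imply Assumptions 2 and 3. We call a problem *smooth* if it satisfies these two assumptions, has $C^\infty$ data, and $\mu$ is Lebesgue measure.

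Section 2 proves convergence to optimality when $L_k\to\infty$ and $\limsup\alpha_kL_k<1/(8n)$. Unlike [4, Theorem 1], this result assumes a bounded optimal set, uses diminishing steps and averages the dual estimates. Section 3 shows that the last two features cannot be avoided, even for smooth problems, and that the order $1/n$ is sharp.

## 2. Convergence without discretization

Assumptions 1–3 hold throughout this section. The letter $C$ denotes positive constants that depend on the problem and on $x_0$, but not on the step fractions.

### 2.1. Averaging the dual estimates

Fix an optimal point $x^*$ with slack $z^*$, and let $\varepsilon_k=c^T(x_k-x^*)>0$. By Assumption 3, the set $X$ of feasible points with $c^Tx\le c^Tx_0$ is compact. Put
$$\sigma_k^2=c^Td_k=\|d_k\|^2+\int v_k^2\le\|c\|^2 .$$
Then
$$\varepsilon_k-\varepsilon_{k+1}=\alpha_k\gamma_k\sigma_k^2,\qquad\int ay_k=c-d_k. \tag{1}$$
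Hence $x_k\in X$. With $R^2=\mu(S)+(\operatorname{diam}X)^2$, we have for every $x\in X$
$$\int z_xy_k=\int v_k+(c-d_k)^T(x-x_k)\le c^T(x-x_k)+R\sigma_k. \tag{2}$$

The idea of proving optimality by averaging the dual estimates is that of Tseng and Luo [11]. Here the weights are chosen to make the average positive at every point of $S$. Let $U_k=\gamma_k\|v_k\|_\infty\ge1$ and $P_0=1$, and define
$$P_{k+1}=P_k\,\frac{1-\alpha_k+\alpha_kU_k}{(1-\alpha_k)(1+\alpha_kU_k)},\qquad w_k=\frac{\alpha_k\gamma_k}{(1-\alpha_k+\alpha_kU_k)P_k},$$
$$T_K=\sum_{k<K}w_k,\qquad\bar y_K=\frac1{T_K}\Big(\frac1{z_0}+\sum_{k<K}w_ky_k\Big),\qquad\Psi_k=\int\frac1{z_k}.$$
Since $t/(1+t)\le\log(1+t)$,
$$0\le\frac{P_{k+1}}{P_k}-1=\frac{\alpha_k^2U_k}{(1-\alpha_k)(1+\alpha_kU_k)}\le\frac{\alpha_k}{1-\alpha_k}\log(1+\alpha_kU_k). \tag{3}$$
Since $1\le1-\alpha_k+\alpha_kU_k\le U_k$,
$$\frac{\alpha_k}{P_k\|v_k\|_\infty}\le w_k\le\alpha_k\gamma_k. \tag{4}$$

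**Lemma 1.** *For every $K$,*
$$\frac1{P_Kz_K}\le\frac1{z_0}+\sum_{k<K}w_ky_k\quad\text{on }S. \tag{5}$$
*Moreover,*
$$\Psi_K\le CP_K(1+T_K),\qquad\varepsilon_K\le C\,\frac{\log(2+T_K)}{1+T_K}.$$

**Proof.** We have $z_{k+1}=z_k(1-u)$, where $u=\alpha_k\gamma_kv_k$ takes values in $[-\alpha_kU_k,\alpha_k]$. On this interval the convex function $1/(1-u)$ lies below its chord:
$$\frac1{1-u}\le\frac{1-\alpha_k+\alpha_kU_k+u}{(1-\alpha_k)(1+\alpha_kU_k)} .$$
Division by $P_{k+1}z_k$ gives $1/(P_{k+1}z_{k+1})\le1/(P_kz_k)+w_ky_k$, and summation gives (5).

By (2), $\int z_0y_k\le C$. Multiplying (5) by $z_0$ and integrating therefore gives the bound on $\Psi_K$.

Next multiply (5) by $z^*\ge0$ and integrate. By (2),
$$0\le\int\frac{z^*}{z_0}+\sum_{k<K}w_k(-\varepsilon_k+R\sigma_k)\le C+\frac12\sum_{k<K}w_k\Big(-\varepsilon_k+\frac{R^2\sigma_k^2}{\varepsilon_k}\Big).$$
By (1) and (4), $w_k\sigma_k^2/\varepsilon_k\le\log(\varepsilon_k/\varepsilon_{k+1})$. Thus
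$$T_K\varepsilon_K\le C+R^2\log(\varepsilon_0/\varepsilon_K).$$
Either $\varepsilon_K\le\varepsilon_0/(1+T_K)$, or the last logarithm is at most $\log(1+T_K)$. The bound on $\varepsilon_K$ follows in both cases. □

### 2.2. Estimating the weights

We must show that $T_K\to\infty$. The next lemma takes the place of the rank condition.

**Lemma 2.** *We have $\|v_k\|_\infty\le C\Psi_k^3$. Consequently $L_{K-1}^{1/4}\le CP_K(1+T_K)$ for $K\geq1$.*

**Proof.** Drop the index $k$. Let $A$ bound $|z_x|$, $|z_x'|$ and $|z_x''|$ for all $x\in X$, so that $\Psi\ge\mu(S)/A$. Let $\mu_0>0$ be a lower bound for the density of $\mu$. Cut each nontrivial interval at its midpoint. This divides $S$ into pieces $S_j$, each containing one end $e_j$ of an original interval; an isolated point is a piece by itself. For $s\in S_j$ put $r(s)=|s-e_j|$.

If $0<r\le r(s)$, the mean of $z$ over $[s-r,s+r]$ is at most $z(s)+Ar^2$. Jensen's inequality gives $\Psi\ge2\mu_0r/(z(s)+Ar^2)$. For $r=\min\{r(s),\mu_0/(A\Psi)\}$ this yields $z(s)\ge\mu_0r/\Psi$. As $r(s)$ is bounded above and $\Psi$ is bounded below,
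$$r(s)/z(s)\le C\Psi^2\qquad(s\in S). \tag{6}$$

Let $a_j=a(e_j)$ and $m_j=\int_{S_j}z^{-2}d\mu$. On $S_j$ we have $\|a(s)a(s)^T-a_ja_j^T\|\le Cr(s)$. From $Hd=c$, $\|d\|\le\|c\|$ and (6), it follows that
$$\Big\|\sum_jm_ja_ja_j^Td\Big\|\le C+C\int\frac{r(s)}{z(s)^2}\le C\Psi^3 .$$

We now use a form of the weight-independent least squares bound of Dikin (see [14]) and Stewart [9]. The vector $(a_j^Td)_j$ has finitely many possible sign patterns. For each, fix a vector $\hat d$ having that pattern, scaled so that every nonzero $|a_j^T\hat d|$ is at least one. For the appropriate $\hat d$,
$$\sum_jm_j|a_j^Td|\le\hat d^{\,T}\sum_jm_ja_ja_j^Td\le C\Psi^3 .$$

Furthermore $1/z(s)\le Cm_j$ for $s\in S_j$. For an isolated point this follows from $z\le A$. Otherwise $s$ lies in a subinterval of $S_j$ of length $z(s)|S_j|/A$, on which $z\le(1+|S_j|)z(s)$, and we integrate over this subinterval. Therefore
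$$|v(s)|\le\frac{|a_j^Td|+Cr(s)}{z(s)}\le C\Psi^3 .$$

Finally, (4) and Lemma 1 give $\alpha_k\le Cw_kP_K^4(1+T_K)^3$ for $k<K$. Summing over $k$ proves the second assertion. □

Step 2 limits the decrease of the slack but not its increase, so $U_k$ may be large. A volume argument controls it on average.

**Lemma 3.** *If $\alpha_k<1/2$ for $k\ge k_0$, then for all $K>k_0$,*
$$\sum_{k_0\le k<K}\big[\log(1+\alpha_kU_k)+n\log(1-2\alpha_k)\big]\le C',$$
*where $C'\geq0$ depends only on the problem, $x_0$ and $x_{k_0}$.*

**Proof.** Let $B_k=\{p\in\mathbb R^n:|a^Tp|\le z_k\text{ on }S\}$. If $p\in B_k$, then one of $x_k\pm p$ lies in $X$. So the $B_k$ are uniformly bounded symmetric convex bodies.

Put $D=\gamma_kd_k$. Since $\gamma_kv_k\le1$, we have $(1-2\alpha_k)z_k+\alpha_k|a^TD|\le z_{k+1}$, and hence
$$B_{k+1}\supseteq(1-2\alpha_k)B_k+\alpha_k[-D,D].$$
The vector $D$ has length $U_k$ in the norm whose unit ball is $B_k$. Thus every chord of $(1-2\alpha_k)B_k$ parallel to $D$ has Euclidean length at most $2\|D\|/U_k$. Adding the segment lengthens each such chord by $2\alpha_k\|D\|$. By Fubini's theorem,
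$$\operatorname{vol}B_{k+1}\ge(1+\alpha_kU_k)(1-2\alpha_k)^n\operatorname{vol}B_k .$$
Take logarithms and sum. □

### 2.3. The convergence theorem

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*
$$L_k\to\infty,\qquad\lambda:=\limsup_{k\to\infty}\alpha_kL_k<\frac1{8n}.$$

(a) *For every $p<\frac14-2n\lambda$ we have $c^T(x_k-x^*)=O(L_k^{-p})$. The iterates are bounded and each of their limit points solves SILP.*

(b) *The measures $\bar y_K\,d\mu$ are positive and bounded, and each of their weak-star limit points solves* $\text{SILP}^*$. *If the constraint vectors $a(s)$ active at some optimal point are linearly independent, then the whole sequence of measures converges.*

**Proof.** We may assume $p>0$. Choose $\lambda'>\lambda$ and $n'>2n$ with $p<\frac14-\lambda'n'$. Since $\alpha_k\to0$, there is $k_0\ge1$ such that for $k\ge k_0$,
$$\alpha_k<\tfrac12,\qquad\frac{\alpha_k}{1-\alpha_k}\le\frac{\lambda'}{L_k},\qquad-n\log(1-2\alpha_k)\le n'\alpha_k .$$
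By Lemma 3, the partial sums from $k_0$ of $\log(1+\alpha_kU_k)-n'\alpha_k$ are bounded above. By summation by parts, they remain bounded above when the terms are multiplied by the decreasing factors $1/L_k$. Using (3) and $\alpha_k/L_k\le\log(L_k/L_{k-1})$, we obtain
$$\log P_K\le O(1)+\lambda'n'\sum_{k_0\le k<K}\frac{\alpha_k}{L_k}\le O(1)+\lambda'n'\log L_{K-1}.$$
Lemma 2 now gives $L_{K-1}^{1/4-\lambda'n'}=O(1+T_K)$. So $T_K\to\infty$, and (a) follows from Lemma 1.

By (5), $\bar y_K>0$. The bound $\int z_0y_k\le C$ shows that $\int\bar y_K$ is bounded. By (1), (4) and the Cauchy–Schwarz inequality, $\sum_{k<K}w_k\sigma_k\le(T_K\varepsilon_0)^{1/2}$. Hence (1) and (2) give
$$\int a\bar y_K=c+O(T_K^{-1/2}),\qquad0\le\int z^*\bar y_K\le O(T_K^{-1/2}).$$
Any limit point $\nu$ is therefore dual feasible and satisfies $\int z^*d\nu=0$. Thus $\int b\,d\nu=c^Tx^*$, and $\nu$ is optimal by weak duality. It is supported on the active indices of each optimal point, so under linear independence the equation $\int a\,d\nu=c$ determines it uniquely. □

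The lemmas also bound the error of the constant-fraction method used in [4].

**Corollary 1.** *Under Assumptions 1–3, if $\alpha_k=\alpha\le1/4$ for all $k$, then $\varepsilon_k\le C\alpha^{1/4}\log(1/\alpha)$ for $k\ge\alpha^{-2}$. The constant depends on the problem and $x_0$, but not on $\alpha$.*

**Proof.** Let $K=\lceil\alpha^{-2}\rceil$. By (3) and Lemma 3 with $k_0=0$, we have $\log P_K\le2\alpha(C+4n\alpha K)$, which is bounded independently of $\alpha$. Since $L_{K-1}\ge1/\alpha$, Lemmas 2 and 1 give the result. □

## 3. Lengthening the steps

### 3.1. The disk

The first example is the problem of Powell [8] on which Vanderbei [13] showed that fixed steps fail. We need a version of his result for varying steps.

**Proposition 1.** *Suppose that $L_k$ is bounded or that $\liminf\alpha_kL_k>2$. Let $\|c\|=1$, and minimize $c^Tx$ subject to $1-(\cos s,\sin s)x\ge0$ for $s\in[0,2\pi]$. From some starting point the iterates converge to a non-optimal point.*

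**Proof.** Let $\omega_k=\prod_{j<k}(1-\alpha_j^2)^{1/2}$. We claim that $\sum\alpha_k\omega_k<\infty$. This is clear if $L_k$ is bounded. Otherwise, for some $\lambda'>2$ we have $\alpha_k^2\ge\lambda'\log(L_k/L_{k-1})$ for large $k$. Then $\omega_k=O(L_k^{-\lambda'/2})$, and the claim follows.

Start with $c^Tx_0=0$. By reflection symmetry, $H_kx_k$ is a positive multiple of $x_k$. As $c^Tx_k\le0$, the vector $D=\gamma_kd_k$ satisfies $x_k^TD\le0$. Put $e_k=(1-\|x_k\|^2)^{1/2}$. From $\|x_k-D\|=1$ we get
$$\|D\|^2=e_k^2+2x_k^TD\le e_k^2,$$
$$e_{k+1}^2=(1-\alpha_k^2)e_k^2+2\alpha_k(1-\alpha_k)x_k^TD\le(1-\alpha_k^2)e_k^2 .$$
The path of the iterates thus has length at most $e_0\sum\alpha_k\omega_k$. This is less than $1$ for small $e_0$, whereas the optimal value is $-1$. □

### 3.2. A problem in $n$ variables

Let $n\ge3$ and $m=n-2$. We construct a problem in which $m$ slack variables repeatedly shrink together and then grow rapidly in turn. A step multiplies such a slack by $1+\zeta$ where the continuous trajectory would multiply it by about $e^\zeta$. The accumulated difference will hold the iterates at the boundary.

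**Periodic functions.** Intervals of angles are understood modulo $2\pi$. Let $J=[\pi/6,5\pi/6]$. Choose continuous $2\pi$-periodic functions $\chi_1,\dots,\chi_m$ with values in $[0,1]$ which are translates of one another, have disjoint supports in $J$, and satisfy $\chi_i=1$ on an interval $J_i$ of length $1/m$.

Approximate the functions $\frac14(m\chi_i-\sum_j\chi_j)$ uniformly to within $1/8$ by Fejér means of a common order, and add $\sin\varphi$ to each. The resulting trigonometric polynomials $q_i(\varphi)$ have mean zero and satisfy
$$\sum_iq_i=m\sin\varphi,\qquad q_i\ge-\tfrac98,\qquad q_i\ge\tfrac18\ \text{on }J,\qquad q_i\ge\tfrac m4+\tfrac18\ \text{on }J_i. \tag{7}$$
Let $g_i$ be the primitive of $q_i$ with mean zero. Then $|g_i|\le\int_0^{2\pi}\max(-q_i,0)\,d\varphi\le9\pi/4<8$. Multiplying the $j$th harmonic of $g_i$ by $e^{|j|}$ gives a trigonometric polynomial $f_i$ with
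$$\frac1\pi\int_{\mathbb R}\frac{f_i(\varphi+r)}{1+r^2}\,dr=g_i(\varphi),\qquad\frac1\pi\int_{\mathbb R}\frac{2r\,f_i(\varphi+r)}{(1+r^2)^2}\,dr=q_i(\varphi). \tag{8}$$
The first identity is the Poisson formula, and the second follows by integration by parts.

Since $\sum_if_i=-em\cos\varphi$, the curve $f=(f_1,\dots,f_m)$ lies in the interior of the simplex
$$\{\eta\in\mathbb R^m:\ \mathbf 1^T\eta\ge-3m,\ \eta\le A\mathbf 1\}$$
when $A$ is large. Let $\eta_0,\dots,\eta_m$ be the vertices, and let $p_j(\varphi)$ be the barycentric coordinates of $f(\varphi)$. These are positive, smooth and periodic, and
$$\sum_jp_j=1,\qquad\sum_jp_j\eta_j=f,\qquad\mathbf 1^T\eta_j\ge-3m. \tag{9}$$

**Index intervals.** For $0<\tau\le1/e$ put
$$\theta(\tau)=\log(1/\tau),\qquad\varphi(\tau)=\theta(\tau)^3/3,\qquad W(\tau)=\frac1{\tau\,\theta(\tau)^2}.$$
The integral of $W$ over $(0,\tau]$ is $1/\theta(\tau)$. Let $\tau_j:S_j\to[0,1/e]$ be the inverse of
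$$\tau\mapsto s=\int_0^\tau p_j(\varphi(\tau'))W(\tau')\,d\tau' .$$
Here $S_j$ is a compact interval with left end $0$. For $s>0$ we have $\tau_j=e^{-\theta}$ and $d/ds=-\theta^2p_j(\theta^3/3)^{-1}\,d/d\theta$. Each derivative of $\tau_j$ is therefore bounded by $e^{-\theta}$ times a polynomial in $\theta$, and tends to zero as $s\to0$. Hence $\tau_j\in C^\infty(S_j)$.

**The problem.** The variables are $x=(t,h,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^m$. For a real parameter $\delta$, problem $\mathrm{EX}(\delta)$ is

$$\begin{array}{llll}
\text{minimize}&h+\delta\,\mathbf 1^T\xi\\
\text{subject to}&t\ge0,&s\in[0,2\pi],&\text{(A)}\\
&\xi_i+s\ge0,&s\in[0,1],\ \ i=1,\dots,m,&\text{(B)}\\
&1-\xi_i\ge0,&s\in[0,1],\ \ i=1,\dots,m,&\text{(C)}\\
&h-2t\tau_j(s)+\tau_j(s)^2+\eta_j^T\xi\ge0,\quad&s\in S_j,\ \ j=0,\dots,m.\quad&\text{(D)}
\end{array}$$

Each interval carries Lebesgue measure. Strictly feasible points clearly exist. On a level set we have $0\le\xi\le\mathbf 1$ and $t\ge0$, and $h$ is bounded above. Constraint (D) at $\tau_j=1/e$ then bounds $h$ below and $t$ above. Thus $\mathrm{EX}(\delta)$ is a smooth problem.

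The origin is not optimal for $\mathrm{EX}(-4)$, since by (9) the point $(0,3m,\mathbf 1)$ is feasible and has value $-m$.

### 3.3. Following the iterates

Define $F(x)=\int a/z_x-x$, with components $F_t,F_h,F_1,\dots,F_m$. This is the analogue of the Legendre transform coordinates in which continuous affine scaling trajectories are straight lines (Bayer and Lagarias [2]; see also [1]). With $u=1-z_{k+1}/z_k$, and with $\Delta$ denoting the change in step $k$, Steps 1 and 3 give
$$\int\frac{au}{z_k}-\Delta x=\alpha_k\gamma_kc,\qquad\Delta F=\alpha_k\gamma_kc+\int\frac{au^2}{z_{k+1}}. \tag{10}$$
The second identity follows from the first because $1/z_{k+1}-1/z_k=u/z_k+u^2/z_{k+1}$.

From now on $t>0$ is small, and we write $\theta=\theta(t)$, $\varphi=\varphi(t)$ and $M=\pi/t^2$. We call $\varphi$ the *phase*. The symbol $o(1)$ denotes a quantity bounded in modulus by a function of $t$ that tends to zero with $t$. These functions, and the constants in $O(\cdot)$, may depend on the problem and on the number $\Lambda$ in Lemma 6. They do not depend on $k$ or on the starting point.

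Let $\Omega$ be the set of points with $t$ small and
$$h=t^2+\ell^2,\qquad\ell=\rho t/\theta^2,\qquad\tfrac12\le\rho\le2,\qquad0<\xi_i\le e^{-1/t}.$$
On the constraints (D), write $\tau=\tau_j(s)$ and $r=(t-\tau)/\ell$. For $x\in\Omega$ their slack is, uniformly in $s$,
$$z=\ell^2(1+r^2)+\eta_j^T\xi=(1+o(1))\,\ell^2(1+r^2). \tag{11}$$
In particular the points of $\Omega$ are strictly feasible.

**Lemma 4.** *Let $Q$ be a fixed bounded continuous function on $\mathbb R$. For $x\in\Omega$,*
$$\int_{S_j}\frac{Q(r)}z\,ds=\frac M{\pi\rho}\Big(\int_{\mathbb R}\frac{p_j(\varphi+\rho r)Q(r)}{1+r^2}\,dr+o(1)\Big).$$
*The same holds if the integrand on the left is multiplied by $\tau/t$.*

**Proof.** We have $ds=p_j(\varphi(\tau))W(\tau)\,d\tau$. Where $|\tau-t|\ge t/2$, both $1/z$ and $\tau/(tz)$ are $O(1/(t\max\{t,\tau\}))$. The part of this region with $\tau\le\sqrt t$ contributes $O(t^{-2}/\theta)$, and the rest contributes $O(t^{-3/2})$. Both are $o(M)$.

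Where $|\tau-t|<t/2$, substitute $\tau=t-\ell r$ and note that $W(t)/\ell=M/(\pi\rho)$ and $t/\ell\to\infty$. The ratios $\tau/t$ and $W(\tau)/W(t)$ are bounded on this region. Uniformly for bounded $r$, they tend to one and $\varphi(\tau)=\varphi+\rho r+o(1)$. The integrand in $r$ is $O(1/(1+r^2))$, so its tails are uniformly small, and the result follows. □

By Lemma 4, on $\Omega$ we have
$$F_t=\frac{2\pi}t-2\sum_j\int_{S_j}\frac\tau z\,ds-t=\frac{2\pi}t\Big(1-\frac1\rho+o(1)\Big). \tag{12}$$
Call $x\in\Omega$ *balanced* if $|F_t|\le1$. At a balanced point $\rho=1+o(1)$, so Lemma 4 holds with $\rho$ replaced by $1$. Then (8) and (9) give $F_h=M(1+o(1))$ and $F_i=\log(1/\xi_i)+M(g_i(\varphi)+o(1))$. Hence
$$E_i:=F_i-\delta F_h=\log(1/\xi_i)+M\big(g_i(\varphi)-\delta+o(1)\big). \tag{13}$$

We describe the step from $x_k=(t,h,\xi)\in\Omega$ by the numbers $\beta,\beta',\zeta_i$ defined by
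$$\Delta t=-\ell\beta,\qquad\Delta h=-2t\ell\beta-\ell^2\beta',\qquad\Delta\xi_i=\xi_i\zeta_i .$$

**Lemma 5.** *If $x_k$ is balanced and $t$ is small enough, then $\beta>0$, $\beta'=o(\beta)$ and $\alpha_k\gamma_k=o(M\beta)$. On the constraints* (A), (C) *and* (D) *we have $u=O(\beta)$. Moreover,*
$$\zeta_i=M\beta\,(q_i(\varphi)+o(1)),\qquad\alpha_k=\max\{(1+o(1))\beta,\,-\zeta_1,\dots,-\zeta_m\}. \tag{14}$$

**Proof.** Let $N=|\beta|+|\beta'|+\max_i|\zeta_i|/M>0$. On (A), $u=\ell\beta/t=o(N)$, and on (C), $u=\xi_i\zeta_i/(1-\xi_i)=o(N)$. On (B), $u=-\xi_i\zeta_i/(\xi_i+s)$. On (D), (11) gives uniformly
$$u=\frac{2r\beta+\beta'}{1+r^2}+o(N).$$

Insert these expressions in the first equation of (10). Use Lemma 4, (8), (9) and
$$\frac1\pi\int_{\mathbb R}\frac{2r\beta+\beta'}{(1+r^2)^2}\,dr=\frac{\beta'}2 .$$
The rows for $t$, $h$ and $\xi_i$ become, respectively,
$$\frac{2\pi\ell\beta}{t^2}-tM\big(\beta'+o(N)\big)+\ell\beta=0,$$
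$$M\big(\beta'/2+o(N)\big)=\alpha_k\gamma_k,$$
$$-\zeta_i+M\big(\beta q_i(\varphi)+O(|\beta'|)+o(N)\big)=\delta\alpha_k\gamma_k .$$
Dividing the first by $tM=\pi/t$ gives $\beta'=o(N)$. The second then gives $\alpha_k\gamma_k=o(MN)$, and the third gives $\zeta_i=M(\beta q_i(\varphi)+o(N))$. It follows that $N=O(|\beta|)$.

The change in the objective is thus $-2t\ell\beta(1+o(1))$. It is negative, so $\beta>0$.

Finally, $\alpha_k=\max_Su$. On (D) the maximum is $(1+o(1))\beta$, since $2r/(1+r^2)$ has maximum $1$ at $r=1$. On the $i$th constraint (B) the maximum is $-\zeta_i$ if $\zeta_i\le0$, and is negative otherwise. This proves (14). □

Combining (7) and (14), for small $t$ we obtain
$$\tfrac12\beta\le\alpha_k\le\tfrac54M\beta, \tag{15}$$
$$\alpha_k\ge\tfrac13M\beta\qquad\text{if }\varphi\in J+\pi, \tag{16}$$
$$\beta=(1+o(1))\alpha_k\quad\text{and}\quad\zeta_i\ge\tfrac14mM\beta\qquad\text{if }\varphi\in J_i. \tag{17}$$
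In particular $\beta\le2$, so $\Delta t/t=o(1)$ and
$$\Delta\varphi=(1+o(1))\beta,\qquad\Delta M=(2+o(1))M\beta/\theta^2. \tag{18}$$
Over any range of phases of bounded length, $\theta$ changes by $O(\theta^{-2})$. So $\theta$ and $M$ change there only by factors $1+o(1)$.

Call a balanced point *good* if $\xi_i\le e^{-M}$ for every $i$. We choose the starting point as follows. Take a small $t_0$ whose phase $\varphi_0$ is congruent to $7\pi/6$, the left end of $J+\pi$. Put $\xi_i=e^{-20M}$ for every $i$. By (12) and continuity, we can choose $\rho\in[\frac12,2]$ so that $F_t=0$. The resulting point $x_0$ is good.

**Lemma 6.** *Let $\Lambda=\sup_k\alpha_kL_k<\infty$, and let $t_0$ be small enough. If $x_0,\dots,x_k$ are good, then $x_{k+1}$ is balanced. With all quantities evaluated at step $k$,*
$$L_k\le\tfrac23\theta^2M,\qquad\text{and}\qquad L_k\ge\tfrac12M\ \text{ if }\varphi>\varphi_0+2\pi/3 .$$
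*Moreover $\Delta E_i=\Pi_i+O(\beta)$, where $\Pi_i\ge0$, and $\Pi_i\ge\frac38\,\zeta_i^2/(1+\zeta_i)$ whenever $\zeta_i\ge0$.*

**Proof.** We first show by induction on $k$ that
$$\beta\le\max\{3,4\Lambda\}/M. \tag{19}$$
If $\varphi\le\varphi_0+2\pi/3$, this follows from (16). Otherwise the earlier phases have crossed a complete copy of $J+\pi$ lying within $3\pi$ of the present phase. By the induction hypothesis they did so with increments $o(1)$. Summing (16) over these steps gives
$$L_k\ge(2\pi/9-o(1))M\ge M/2 .$$
Hence $\beta\le2\alpha_k\le2\Lambda/L_k\le4\Lambda/M$. This proves (19) and the lower bound on $L_k$.

By (15) and (18), each step fraction so far is at most $(\frac58+o(1))\theta^2\Delta M$. Since $\theta$ increases, summation gives the upper bound on $L_k$.

The new value of $h-t^2$ is $\ell^2(1-\beta'-\beta^2)$, so the new value of $\rho$ is $1+o(1)$. By (14) and (19), $\zeta_i=O(1)$, so the new $\xi_i$ is $O(e^{-M})$. It is positive by strict feasibility. Thus $x_{k+1}\in\Omega$.

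Now apply the second equation of (10). On (A), (C) and (D) we have $u=O(\beta)=o(1)$. By Lemma 4 and (19),
$$\Delta F_t=O(\beta^2/t)=O(t\beta)=O(\theta^2|\Delta t|).$$
Summing from $F_t(x_0)=0$ gives $|F_t(x_{k+1})|=O\big(\int_0^{t_0}\theta(\tau)^2d\tau\big)$, which is at most $1$ for small $t_0$. So $x_{k+1}$ is balanced.

In $\Delta E_i$ the terms in $\alpha_k\gamma_k$ cancel. Constraints (C) and (D) contribute $O(M\beta^2)=O(\beta)$. Constraint (B) contributes
$$\Pi_i=\int_0^1\frac{\xi_i^2\zeta_i^2\,ds}{(\xi_i+s)^2(\xi_i(1+\zeta_i)+s)}\ge0 .$$
If $\zeta_i\ge0$, then
$$\Pi_i\ge\frac{\zeta_i^2}{1+\zeta_i}\int_0^{\xi_i}\frac{\xi_i^2\,ds}{(\xi_i+s)^3}=\frac38\,\frac{\zeta_i^2}{1+\zeta_i}.\qquad\square$$

### 3.4. The critical step length

**Theorem 2.** *Let $n\ge3$, and suppose that*
$$\frac{10^4}{n-2}<\liminf_{k\to\infty}\alpha_kL_k\le\limsup_{k\to\infty}\alpha_kL_k<\infty .$$
*Then, on the smooth problem $\mathrm{EX}(-4)$ in $n$ variables, the iterates from some strictly feasible starting point converge to a non-optimal point.*

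**Proof.** Take the starting point described above, with $t_0$ small. By (13), a balanced point with $E_i\ge13M$ for all $i$ is good. Also $E_i\ge14M$ at $x_0$.

Say that a *round* begins at $x_0$, and again whenever the phase first reaches or passes one of $\varphi_0+2\pi,\varphi_0+4\pi,\ldots$. We show by induction that all iterates are good, and that $E_i\ge14M$ at the beginning of each round.

Suppose this holds up to $x_k$. By Lemma 6, $x_{k+1}$ is balanced. Since the beginning of the current round, the numbers $\beta$ have summed to at most $2\pi+o(1)$. So $E_i$ has fallen by at most $O(1)$, and $M$ has changed by a factor $1+o(1)$. Hence $E_i\ge13M$ at $x_{k+1}$, and this point is good.

Suppose next that $x_{k+1}$ begins a new round. By (18), the increase of $14M$ during the round just completed is
$$(56\pi+o(1))M/\theta^2. \tag{20}$$
Consider a step $j$ of that round whose phase lies in $J_i$. This phase exceeds $\varphi_0+2\pi/3$, so Lemma 6 gives $j+1\ge L_j\ge\pi/(2t_0^2)$. If $t_0$ is small enough, the hypothesis therefore gives $\alpha_jL_j\ge10^4/m$. By (17) and the upper bound on $L_j$,
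$$\beta\ge\frac{10^4}{m\theta^2M},\qquad\zeta_i\ge\frac{mM\beta}4\ge\frac{2500}{\theta^2}.$$
Consequently
$$\Pi_i\ge\frac38\,\zeta_i\,\frac{\zeta_i}{1+\zeta_i}\ge\frac38\cdot\frac{mM\beta}4\cdot\frac{2500-o(1)}{\theta^2}.$$
The numbers $\beta$ of these steps sum to $(1+o(1))/m$. Over the round, $E_i$ therefore increases by at least
$$(234-o(1))M/\theta^2-O(1).$$
This exceeds (20), since $56\pi<176$ and $M/\theta^2\to\infty$ as $t\to0$. The induction is complete.

The hypothesis forces $L_k\to\infty$, so the bound $L_k\le\frac23\theta^2M$ gives $t\to0$. All iterates lie in $\Omega$, so they converge to the origin, which is not optimal. □

Say that the algorithm *solves* a problem if $c^Tx_k$ tends to the optimal value from every strictly feasible starting point.

**Corollary 2.** *Suppose that $\alpha_kL_k\to\lambda\in[0,\infty]$.*

(a) *The algorithm solves all smooth problems if and only if $L_k\to\infty$ and $\lambda=0$.*

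(b) *Let $n\ge2$ and $L_k\to\infty$. The algorithm solves all smooth problems in at most $n$ variables if $\lambda<1/(8n)$. It fails on one of them if $\lambda>2\cdot10^4/n$.*

*Both statements also hold for the class of all problems satisfying Assumptions 1–3.*

**Proof.** The positive assertions follow from Theorem 1. If $L_k$ is bounded or $\lambda>2$, Proposition 1 applies. If $0<\lambda\le2$, Theorem 2 applies in every dimension $n$ with $n-2>10^4/\lambda$. This includes every $n>2\cdot10^4/\lambda$. □

The same construction shows that the averaging in Theorem 1(b) is needed.

**Proposition 2.** *Let $n\geq3$, $L_k\to\infty$ and $\sup_k\alpha_kL_k<\infty$. On $\mathrm{EX}(10)$, from some starting point, $\int|y_k|$ is unbounded. Hence the measures $y_k\,d\mu$ have no weak-star limit.*

**Proof.** Use the same starting point. By (13), $E_i(x_0)\ge0$, and a balanced point with $E_i\ge-M$ for all $i$ is good. By Lemma 6 and (18), $\Delta(E_i+M)\ge0$ as long as the iterates are good. Hence they are all good, and $t\to0$ as before.

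The phase tends to infinity with increments $o(1)$, so it lies in $J$ infinitely often. The integral of $y_k$ over the $i$th interval (B) is $-\zeta_i/((1+\xi_i)\alpha_k\gamma_k)$. By (7) and Lemma 5, this tends to $-\infty$ along those steps. The last assertion follows from the uniform boundedness principle. □

If $\sqrt k\,\alpha_k\to\kappa\in[0,\infty]$, then $\alpha_kL_k\to2\kappa^2$. For such sequences with $\sum\alpha_k=\infty$, the algorithm therefore solves every smooth problem in at most $n$ variables ($n\ge2$) when $\kappa<1/(4\sqrt n)$, and fails on one when $\kappa>100/\sqrt n$. In particular, the rule $\alpha_k=\alpha_0(k+1)^{-p}$ with $p\ge0$ solves all smooth problems exactly when $\frac12<p\le1$. We have not optimized the constants $1/4$ and $100$, and the exact threshold in a given dimension remains open.
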